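\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{Identifying Generic 3D Diploid Genome Configurations\\ from Few Higher-Order Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diploid cell carries two copies of each genomic locus, and contact assays usually cannot tell them apart. Belyaeva, Kubjas, Sun and Uhler modeled the pairwise data as sums of four squared distances. They showed that these sums and the distances between neighboring beads identify the 3D configuration if every telomere lies in a 3-way contact at distance exactly zero and the configuration is otherwise generic. The zero-distance hypothesis forces beads to coincide, so it fails for almost every configuration. We remove it, working in the same noiseless model with generic configurations and at least four loci per chromosome. An arbitrary family of 3-way distances gives uniqueness once it covers seven loci of each chromosome, including both telomeres, and seven cannot be lowered to six. For sparse families, which include all pairwise disjoint ones, uniqueness holds if and only if the telomeres are covered and any $s\geq1$ chromosome pairs meet at least $2s+1$ contacts. We also prove, in this model, the conjecture of Belyaeva et al.\ that distances to the center of the nucleus can replace higher-order contacts. Finally, in their zero-distance setting, pairs can replace triples, provided the contacts are disjoint and none contains two loci within three positions of each other on a chromosome.
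\end{abstract}

\section{Introduction}

The folding of chromosomes inside the nucleus is observed mostly through contacts. Hi-C counts contacts between pairs of loci~\cite{HiC}, and assays such as SPRITE count contacts among three or more~\cite{SPRITE}. In a diploid cell these counts are usually \emph{unphased}: they do not record which copy of a locus took part. Before a structure is computed from such data, one should know whether the data determine it.

Belyaeva, Kubjas, Sun and Uhler~\cite{BKSU} studied this question in the following model. Locus $i$ is represented by two beads $x_i,y_i\in\R^3$, and the pairwise data are
\[
D_{ij}=\|x_i-x_j\|^2+\|x_i-y_j\|^2+\|y_i-x_j\|^2+\|y_i-y_j\|^2 .
\]
They showed that infinitely many configurations fit these data, even when the distances between neighboring beads are known. They therefore added 3-way distances. The 3-way distance of three loci is the sum of the squared distances from three beads to their centroid, minimized over the eight choices of copies. Their main result~\cite[Theorem~4.1]{BKSU} gives a unique solution if every telomere lies in a measured triple, every measured 3-way distance is \emph{zero}, and the configuration is otherwise generic.

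A vanishing 3-way distance says that three beads occupy the same point. This amounts to six equations and holds only on a set of measure zero. A positive 3-way distance is a single equation, and it does not say which beads it concerns. The theorem does not cover this case, which is the one that occurs in the experiments of~\cite{BKSU}.

Other work on identifiability has used different models. Cifuentes, Draisma, Henriksson, Korchmaros and Kubjas~\cite{CDHKK} add negative powers of the four distances. They prove finite identifiability from partially phased data, and from unphased data on twelve loci when the exponent is $-2$. Dewar, Grasegger, Kubjas, Mohammadi and Nixon~\cite{DGKMN} apply rigidity theory to haploid single-cell data. We know of no uniqueness theorem for generic 3D configurations in the model of~\cite{BKSU}.

In this paper we prove such a theorem, with sharp conditions. Throughout, the data are noiseless, the pairwise and neighbor distances are given, and each chromosome has at least four loci. We first show that a generic configuration can be identified only if every telomere lies in a contact and any $s\geq 1$ chromosome pairs meet at least $2s+1$ contacts (Section~\ref{sec:nec}, Theorem~\ref{thm:nec}). We then give an exact rank criterion for uniqueness when the copies involved in each contact are known, and show that under this criterion they can be recovered from the data (Section~\ref{sec:rank}, Theorem~\ref{thm:rank}).

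Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}. An arbitrary family of contacts of order at most $k$ identifies a generic configuration if it covers $2k+1$ loci of each chromosome, including both telomeres. The number $2k+1$ is best possible. For sparse families, such as pairwise disjoint ones, the necessary condition above is also sufficient. Hence $m$ chromosome pairs with at least nine loci each can be identified from $2m+1$ three-way distances and no fewer. The heuristic count in~\cite[Section~3]{BKSU} suggested three constraints per pair.

The case $k=1$ proves the conjecture in~\cite[Section~7]{BKSU} on distances to the center of the nucleus (Section~\ref{sec:center}, Corollary~\ref{cor:center}). In Section~\ref{sec:exact} we return to zero distances. There we show that contacts of order two at the telomeres already suffice, if the contacts are disjoint and do not contain nearby loci (Theorem~\ref{thm:exact}).

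Our tools come from rigidity theory. The need for redundant constraints goes back to Hendrickson~\cite{Hendrickson}. The transfer of stresses between solutions is due to Connelly~\cite{Connelly}, and the shared stress kernel and the degree argument are due to Gortler, Healy and Thurston~\cite{GHT}. We treat unknown phases by comparing measurement sets, as Gortler, Theran and Thurston~\cite{GTT} do for unlabeled distances. A general framework for rigidity of hypergraphs is developed in~\cite{CMNT}. The step specific to our problem is a limit in which the two homologs approach each other. In this limit the stress equations become three-term recurrences along the chromosomes.

\section{Unidentifiability from too few contacts}\label{sec:nec}

The loci $[n]=\{1,\dots,n\}$ are divided into $m$ intervals. We call them \emph{chromosomes}; each stands for a homologous pair. \emph{Throughout the paper every chromosome has at least four loci.} Its first and last loci are its \emph{telomeres}. If $j$ and $j+1$ lie on one chromosome, they are \emph{neighbors} and form the \emph{bond} $j$. A configuration is a point $p=(x_1,\dots,x_n,y_1,\dots,y_n)\in\R^{6n}$, and stars mark the true one. It is \emph{generic} if its coordinates are algebraically independent over $\Q$, as almost every configuration is.

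A \emph{contact} is a nonempty set $T\subseteq[n]$ that is not a bond, and its \emph{order} is $|T|$. A \emph{phase} $\sigma\in\{\pm1\}^T$ selects the bead $z_i=x_i$ if $\sigma_i=1$ and $z_i=y_i$ otherwise. We put
\[
f_T^\sigma(p)=\sum_{i\in T}\|z_i-\bar z_T\|^2,\qquad f_T(p)=\min_\sigma f_T^\sigma(p).
\]
For $|T|\geq2$, the point $\bar z_T$ is the centroid of the $z_i$, so $f_T$ is the higher-order distance of~\cite{BKSU}. For $|T|=1$ we set $\bar z_T=0$, so $f_T$ is a squared distance to the origin. Given a family $I$ of contacts, we study the real solutions of
\begin{equation}\label{eq:system}
\begin{gathered}
x_i+y_i=x_i^*+y_i^*,\qquad \|x_i\|^2+\|y_i\|^2=\|x_i^*\|^2+\|y_i^*\|^2\qquad(i\in[n]),\\
\|x_j-x_{j+1}\|=\|x_j^*-x_{j+1}^*\|,\qquad \|y_j-y_{j+1}\|=\|y_j^*-y_{j+1}^*\|\qquad(j\text{ a bond}),\\
f_T(p)=f_T(p^*)\qquad(T\in I).
\end{gathered}
\end{equation}
For $n\geq9$ and generic $p^*$, prescribing all $D_{ij}$ is equivalent to the first line up to an isometry of $\R^3$~\cite[Theorem~2.1]{BKSU}. As in~\cite[Theorem~4.1]{BKSU}, we take this line as the pairwise data.

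We use the coordinates
\[
c_i=\frac{x_i+y_i}{2},\qquad v_i=\frac{x_i-y_i}{2},\qquad e_j=c_{j+1}-c_j,\qquad w_j=v_{j+1}-v_j .
\]
The two distances along bond $j$ are $\|e_j\pm w_j\|$. So the first two lines of \eqref{eq:system} say that $c=c^*$ and that the \emph{backbone functions}
\[
\|v_i\|^2\quad(i\in[n]),\qquad \|w_j\|^2,\quad e_j\cdot w_j\quad(j\text{ a bond})
\]
take their true values. A locus is \emph{covered} if it lies in a contact of $I$. For a set $S$ of chromosomes, $N(S)$ is the number of contacts of $I$ that contain a locus on $S$.

\begin{theorem}\label{thm:nec}
Let $p^*$ be generic and let $I$ be any family of contacts.
\begin{enumerate}
\item[(a)] If $N(S)<2|S|$ for some $S$, then \eqref{eq:system} has infinitely many solutions.
\item[(b)] If $N(S)\leq2|S|$ for some nonempty $S$, or if some telomere is not covered, then \eqref{eq:system} has at least two solutions.
\end{enumerate}
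\end{theorem}

The proof rests on a standard fact.

\begin{lemma}\label{lem:degree}
Let $d\geq1$ and let $G:\R^d\to\R^d$ be continuous, proper and not surjective. If $G$ is a local diffeomorphism at $v$, then $G(v')=G(v)$ for some $v'\neq v$.
\end{lemma}

\begin{proof}
The Brouwer degree of a proper map is the same at all values, and it is zero at an omitted value. If $v$ were the only preimage of $G(v)$, the degree would be $\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $U$ consist of the loci on $S$, or of the uncovered telomere. Fix $c$ and all $v_i$ with $i\notin U$ at their true values. Let $G:\R^{3|U|}\to\R^r$ list the backbone functions and the functions $f_T$ that involve a locus of $U$. Then $r=3|U|-2|S|+N(S)$ in the first case and $r=3$ in the second. Thus $r\leq3|U|$, with strict inequality in~(a).

Different phases of $T$ give different polynomials $f_T^\sigma$, so at $p^*$ each minimum is attained only once. Hence $G$ is polynomial near the true point. By genericity, a Jacobian minor that vanishes there vanishes identically, so the rank is locally constant. If the rank is less than $3|U|$, the constant rank theorem gives infinitely many solutions. Otherwise $r=3|U|$ and $G$ is a local diffeomorphism at the true point. The components $\|v_i\|^2$ make $G$ proper and not surjective, so Lemma~\ref{lem:degree} applies.
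\end{proof}

\section{A rank criterion and recovery of the phases}\label{sec:rank}

Let $F:\R^d\to\R^r$ be a polynomial map of degree at most two. Its Hessian $H$ is a constant symmetric bilinear map, and $F(v+u)=F(v)+dF_v(u)+\frac12H(u,u)$. A \emph{flex} at $v$ is a vector in $\ker dF_v$. A \emph{stress} at $v$ is a vector $\omega\in\R^r$ orthogonal to the image of $dF_v$. The \emph{stress kernel} is
\[
K(F,v)=\{u\in\R^d:\ \omega\cdot H(u,h)=0\text{ for all stresses $\omega$ at $v$ and all }h\in\R^d\}.
\]
A phase of $I$ is a choice $\sigma=(\sigma_T)_{T\in I}$ of one phase for each contact. Let $F_\sigma(v)$ list the backbone functions and the functions $f_T^{\sigma_T}$, with $c=c^*$ fixed. The main result of this section is the following.

\begin{theorem}\label{thm:rank}
Let $p^*$ be generic, let $I$ be any family of contacts, and let $\sigma$ be a phase of $I$. The following are equivalent.
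\begin{enumerate}
\item[(i)] $K(F_\sigma,v^*)=0$.
\item[(ii)] $F_\sigma(v)=F_\sigma(v^*)$ only for $v=v^*$.
\item[(iii)] $F_\tau(v)=F_\sigma(v^*)$ only for $\tau=\sigma$ and $v=v^*$.
\end{enumerate}
If they hold for the phase that attains the minima at $p^*$, then \eqref{eq:system} has a unique solution.
\end{theorem}

We need two lemmas. The first adapts the arguments of~\cite{Connelly,GHT} to quadratic maps. The second lets us compare two phases at very special configurations.

\begin{lemma}\label{lem:stress}
Let $F$ have degree at most two and coefficients in a field $\Bbbk\subseteq\R$. Let the coordinates of $v^*$ be algebraically independent over $\Bbbk$, and put $K=K(F,v^*)$.
\begin{enumerate}
\item[(a)] Every flex at $v^*$ lies in $K$, and so does $v-v^*$ whenever $F(v)=F(v^*)$.
\item[(b)] If $K=0$, then the coordinates of $v^*$ lie in the field $\Bbbk(F(v^*))$.
\item[(c)] If $K\neq0$ and $\|v\|^2$ is a linear combination of the components of $F$, then $F(v)=F(v^*)$ for some $v\neq v^*$.
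\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be the rank of $dF_{v^*}$. By the Jacobian criterion we may assume that $F_1,\dots,F_\rho$ is a transcendence basis of $\Bbbk(F_1,\dots,F_r)$ over $\Bbbk$. For $l>\rho$, let $P_l\in\Bbbk[Y_1,\dots,Y_\rho,Y_l]$ be the minimal polynomial of $F_l$ with denominators cleared, and put $\omega_l(v)=\nabla P_l(F(v))$. Differentiating $P_l\circ F=0$ gives
\begin{equation}\label{eq:conormal}
\omega_l(v)\cdot dF_v(h)=0\qquad\text{for all }v,h.
\end{equation}
Among the last $r-\rho$ entries of $\omega_l(v^*)$, exactly the $l$th is nonzero. Hence these vectors form a basis of the stresses at $v^*$.

If $u$ is a flex, then the derivative of $\omega_l$ at $v^*$ in direction $u$ is zero. Differentiating \eqref{eq:conormal} in this direction gives $u\in K$. Next, the linear equations $\omega_l(v^*)\cdot dF_v=0$ in the unknown $v$ have solution set $v^*+K$. If $F(v)=F(v^*)$, then $\omega_l(v)=\omega_l(v^*)$, so $v$ solves them by \eqref{eq:conormal}. This proves~(a). The coefficients of these equations lie in $\Bbbk(F(v^*))$, which proves~(b).

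For (c) we may assume that $dF_{v^*}$ is injective, since otherwise the constant rank theorem applies. Near $v^*$ the $\omega_l(v)$ remain a basis of the stresses. So $K(F,v)$ is the kernel of a matrix with entries in $\Bbbk[v]$, whose rank is constant near $v^*$. Any $u\in K$ therefore extends to a smooth vector field $u(v)\in K(F,v)$. Since $H(u,u)$ is orthogonal to all stresses, $H(u,u)=dF_v(a)$ for a smooth vector field $a$. Differentiating in direction $h$ gives
\[
2H(u,\partial_hu)=H(a,h)+dF_v(\partial_ha).
\]
Every stress annihilates the first and last terms, hence also $H(a,h)$. Thus $a(v^*)\in K$. It follows that $u\mapsto F(v^*+u)-F(v^*)$ maps $K$ into $dF_{v^*}(K)$, a space of the same dimension, and is a local diffeomorphism at $0$. A linear functional of its value equals $\|v^*+u\|^2-\|v^*\|^2$, so it is proper and not surjective. Now apply Lemma~\ref{lem:degree}.
\end{proof}

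A point of a rational linear subspace $P\subseteq\R^{6n}$ is \emph{generic in $P$} if its coordinates generate a field of transcendence degree $\dim P$ over $\Q$.

\begin{lemma}\label{lem:phase}
\leavevmode
\begin{enumerate}
\item[(a)] Let $P,P'\subseteq\R^{6n}$ be rational linear subspaces of equal dimension. Let $\Psi,\Psi'$ be polynomial maps over $\Q$, with $\Psi$ proper. If $p^*$ is generic in $P$, $\Q(p^*)=\Q(\Psi(p^*))$, and $\Psi(p^*)\in\Psi'(P')$, then $\Psi'(P')\subseteq\Psi(P)$.
\item[(b)] A configuration with exactly one bead off the origin is determined by $c$ and the values of the backbone functions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $p^*=R(\Psi(p^*))$ with $R$ a rational map over $\Q$, and let $p\in P'$ satisfy $\Psi'(p)=\Psi(p^*)$. Then $\Q(p^*)\subseteq\Q(p)$, so $p$ is generic in $P'$. The relations $R(\Psi'(q))\in P$ and $\Psi(R(\Psi'(q)))=\Psi'(q)$ hold at $q=p$, hence on a dense subset of $P'$. Since $\Psi(P)$ is closed, the inclusion follows.

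(b) Let the bead belong to locus $i$ and lie at $2\xi$, so that $c_i=\xi$ and $v_i=\pm\xi$. If $v'$ gives the same values, then $v'_h=0$ for $h\neq i$ and $\|v'_i\|=\|\xi\|$. For a bond $j$ at $i$ we have $e_j\cdot w'_j=\xi\cdot v'_i$. Hence $\xi\cdot v'_i=\xi\cdot v_i=\pm\|\xi\|^2$, and so $v'_i=v_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Lemma~\ref{lem:stress} with $\Bbbk=\Q(c^*)$ shows that (i) and (ii) are equivalent, and (iii) implies (ii). Assume (i), and let $F_\tau(v)=F_\sigma(v^*)$.

Let $\Phi_\sigma(p)$ list $c$, the backbone functions and the $f_T^{\sigma_T}$, now with $c$ variable. This map is proper, and $\Q(p^*)=\Q(\Phi_\sigma(p^*))$ by Lemma~\ref{lem:stress}(b). Lemma~\ref{lem:phase}(a) gives $\Phi_\tau(\R^{6n})\subseteq\Phi_\sigma(\R^{6n})$. Let $q$ have only the bead $x_i$ off the origin. By Lemma~\ref{lem:phase}(b), the inclusion forces $\Phi_\tau(q)=\Phi_\sigma(q)$. For $T\ni i$, the value $f_T^{\tau_T}(q)$ is nonzero exactly when $\tau_T$ selects $x_i$, and likewise for $\sigma_T$. As $i$ was arbitrary, $\tau=\sigma$. Then $v=v^*$ by (ii).

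The last assertion follows from (iii), because each solution of \eqref{eq:system} attains its minima at some phase $\tau$.
\end{proof}

\section{Identifiability from nonzero contact distances}\label{sec:main}

We call $I$ \emph{sparse} if no contact contains another, every locus lies in at most three contacts, and a locus in more than one contact has no covered neighbor. Every family of pairwise disjoint contacts is sparse. We can now state our main result.

\begin{theorem}\label{thm:main}
Let every chromosome have at least four loci, and let $p^*$ be generic.
\begin{enumerate}
\item[(a)] Let $I$ be any family of contacts of order at most $k$. If every chromosome has at least $2k+1$ covered loci, including both telomeres, then \eqref{eq:system} has a unique solution. If every chromosome has at least $2k$ covered loci, then \eqref{eq:system} has finitely many solutions.
\item[(b)] Let $I$ be sparse. Then \eqref{eq:system} has a unique solution if and only if every telomere is covered and
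\begin{equation}\label{eq:count}
N(S)\geq2|S|+1\qquad\text{for every nonempty set $S$ of chromosomes}.
\end{equation}
It has finitely many solutions if and only if $N(S)\geq2|S|$ for every $S$.
\end{enumerate}
\end{theorem}

The number $2k+1$ in (a) cannot be lowered. Place two disjoint contacts of order $k$ inside each chromosome so that they cover its telomeres. Then $2k$ loci per chromosome are covered, and every generic configuration has a second solution by Theorem~\ref{thm:nec}.

The proof has three steps. We first pass to a limit in which the contact equations are linear (Lemma~\ref{lem:limit}). We then reduce uniqueness in this limit to the absence of flexes after one equation is deleted (Lemma~\ref{lem:reflect}). Finally we rule out such flexes by ordering the contacts suitably (Lemmas~\ref{lem:flex}--\ref{lem:noflex}).

\subsection{The limit of nearby homologs}

Let $F$ be a map of degree at most two with nonconstant components. We obtain $F^0$ by replacing each $F_l$ with the homogeneous part of lowest degree of $F_l-F_l(0)$.

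\begin{lemma}\label{lem:limit}
Let $F$ have nonconstant components, with $F$ and $v^*$ as in Lemma~\ref{lem:stress}. If $F^0$ has no nonzero flex at $v^*$, then neither does $F$. If $K(F^0,v^*)=0$, then $K(F,v^*)=0$.
\end{lemma}

\begin{proof}
Put $F^t_l(v)=t^{-\deg F^0_l}(F_l(tv)-F_l(0))$. This is polynomial in $t$ and equals $F^0_l$ at $t=0$. Under either hypothesis $dF^0_{v^*}$ is injective, by Lemma~\ref{lem:stress}(a). So for small $t$ the map $dF^t_{v^*}$ is injective, and its stresses have a basis that is continuous in $t$. Hence $K(F^0,v^*)=0$ implies $K(F^t,v^*)=0$ for small $t$.

For $t\neq0$, the flexes and the stress kernel of $F^t$ at $v^*$ are those of $F$ at $tv^*$. Choose $t$ rational. The dimensions of these spaces are computed by linear algebra over $\Bbbk(v^*)$, and $v^*\mapsto tv^*$ defines an automorphism of this field. So they are the same at $tv^*$ and at $v^*$.
\end{proof}

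The map $F^0_\sigma$ consists of the backbone functions and the linear forms
\[
\ell_T(v)=\sum_{i\in T}d_{T,i}\cdot v_i,\qquad d_{T,i}=2\sigma_{T,i}(c_i-\bar c_T),
\]
where $c=c^*$ and $\bar c_T$ is defined like $\bar z_T$. For use in Section~\ref{sec:exact}, we state the next two lemmas more generally. Let $v^*$ have algebraically independent coordinates over a field $\Bbbk\subseteq\R$. A \emph{linearized map} consists of the backbone functions and finitely many linear forms over $\Bbbk$, where the $e_j$ are fixed vectors in $\Bbbk^3$ and any three consecutive ones on a chromosome are linearly independent. For generic $p^*$, the map $F_\sigma^0$ is of this kind with $\Bbbk=\Q(c^*)$.

For $u\in(\R^3)^n$ we write $\Delta_j=u_{j+1}-u_j$. Suppose that a stress of a linearized map has coefficient $\mu_i$ on $\|v_i\|^2$ and $\alpha_j$ on $\|w_j\|^2$. Linear forms have zero Hessian, so every $u$ in the stress kernel satisfies
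\begin{equation}\label{eq:recurrence}
\mu_iu_i+\alpha_{i-1}\Delta_{i-1}-\alpha_i\Delta_i=0\qquad\text{for all }i.
\end{equation}
Here and below, terms that belong to absent bonds or components are omitted.

\begin{lemma}\label{lem:reflect}
Let $F^0$ be a linearized map. Suppose that for every bond $b$, the map obtained by deleting $\|w_b\|^2$ has no nonzero flex at $v^*$. Then $K(F^0,v^*)=0$.
\end{lemma}

\begin{proof}
The gradient of each $\|w_b\|^2$ lies in the span of the other gradients, so some stress has $\alpha_b\neq0$. A general linear combination of these stresses has all $\alpha_j\neq0$, and we fix one. By Lemma~\ref{lem:stress}(c) it suffices to show that $F^0(v)=F^0(v^*)$ implies $v=v^*$. By Lemma~\ref{lem:stress}(a), the difference $u=v-v^*$ satisfies \eqref{eq:recurrence}.

Consider one chromosome and number its loci from $1$. By \eqref{eq:recurrence}, every $u_i$ on it is a multiple of $u_1$. Suppose that $u_1\neq0$, and put $\xi=u_1/\|u_1\|$. No two consecutive $u_i$ vanish, since \eqref{eq:recurrence} can also be run backwards. Let $h_i=\xi\cdot v_i$ and $h_i^*=\xi\cdot v_i^*$. The backbone functions determine $\|v_i\|^2$ and $v_i\cdot v_{i+1}$, and $v_i$ differs from $v_i^*$ only along $\xi$. Therefore
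\[
h_i^2=(h_i^*)^2,\qquad h_ih_{i+1}=h_i^*h_{i+1}^* .
\]
If $u_i\neq0$, then $h_i=-h_i^*\neq0$, and so $h=-h^*$ also holds at the neighbors of $i$. Hence it holds at every locus of the chromosome, and $\Delta_j=-2(\xi\cdot w_j^*)\xi$.

Since $e_j\cdot\Delta_j=0$, the vector $\xi$ is orthogonal to $e_j$ or to $w_j^*$ for each $j=1,2,3$. The vectors $e_1,e_2,e_3\in\Bbbk^3$ are independent, and the coordinates of $w_1^*,w_2^*,w_3^*$ are algebraically independent over $\Bbbk$. So each such choice of three vectors spans $\R^3$, a contradiction. Thus $u=0$.
\end{proof}

\subsection{Flexes after cutting a bond}

Fix a linearized map, and delete either nothing or the component $\|w_b\|^2$ of one bond $b$. Cutting at $b$, if there is one, divides the chromosomes into \emph{pieces}. Every piece contains a telomere. Suppose that $u$ is a nonzero flex of the remaining map at $v^*$. In particular,
\begin{equation}\label{eq:flex}
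u_i\cdot v_i^*=0\quad\text{for all }i,\qquad \Delta_j\cdot e_j=\Delta_j\cdot w_j^*=0\quad\text{for all bonds }j\neq b.
\end{equation}
Let $U=\{i:u_i\neq0\}$. A bond $j\neq b$ is \emph{inner} if both of its loci lie in $U$. It is \emph{locked} if it is inner and $\Delta_j=0$.

\begin{lemma}\label{lem:flex}
In this situation the following hold.
\begin{enumerate}
\item[(a)] For a bond $j\neq b$, each of $u_j,u_{j+1}$ is a linear function of the other with coefficients in $\Q(v^*,e_j)$. In particular, $U$ is a union of pieces.
\item[(b)] The locked bonds are pairwise disjoint.
\item[(c)] Let $G$ be a map in the variables $(v_i)_{i\in U}$ that consists of all $\|v_i\|^2$, of $\|w_j\|^2$ for some inner bonds, and of linear forms over $\Bbbk$ that vanish at $u$. Then every stress of $G$ at $v^*$ has all $\mu_i=0$, and has $\alpha_j=0$ unless $j$ is locked.
\end{enumerate}
\end{lemma}

\begin{proof}
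(a) Given $u_j$, the equations \eqref{eq:flex} prescribe the inner products of $u_{j+1}$ with the basis $v_{j+1}^*,w_j^*,e_j$. The other direction is symmetric.

(b) If both bonds at $i$ were locked, then $u_i\neq0$ would be orthogonal to the basis $v_{i-1}^*,v_i^*,v_{i+1}^*$.

(c) The vector $u$ is a flex of $G$, so it satisfies \eqref{eq:recurrence} on $U$ by Lemma~\ref{lem:stress}(a). Suppose that $j$ is the least index with $\alpha_j\Delta_j\neq0$. Then $\alpha_j\Delta_j=\mu_ju_j$, so $\Delta_j$ is orthogonal to $v_j^*$ as well as to $w_j^*$ and $e_j$. These form a basis, a contradiction. Hence all $\alpha_j\Delta_j$ vanish, and then so do all $\mu_iu_i$.
\end{proof}

We write $s$ for the number of pieces in $U$, so there are $|U|-s$ inner bonds. We put $\varepsilon=1$ if a bond $b$ was cut and has a locus in $U$, and $\varepsilon=0$ otherwise.

\subsection{Layered families of contacts}

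A contact is \emph{centered} at $i$ if it consists of $i$ and two neighbors of $i$. A family $J\subseteq I$ is \emph{layered on} a set of loci if it has a partition into \emph{layers} $J_1,\dots,J_r$ with \emph{pivots} $i_1,\dots,i_r$ in that set, as follows. The pivot $i_t$ lies in every member of $J_t$ and in no member of an earlier layer, and each layer has one of two types:
\begin{enumerate}
\item[(L1)] $J_t$ is a single contact that is not centered at $i_t$;
\item[(L2)] $J_t$ has two or three members, none contains another, and no neighbor of $i_t$ is covered.
\end{enumerate}
For a set $S$ of chromosomes, layered on $S$ means layered on the set of its loci.

\begin{lemma}\label{lem:layers}
Let $S$ be a set of chromosomes.
\begin{enumerate}
\item[(a)] If all contacts have order at most $k$ and $q$ loci on $S$ are covered, then some family of at least $q/k$ contacts is layered on $S$.
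\item[(b)] If $I$ is sparse, then the family of all $N(S)$ contacts that meet $S$ is layered on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First list the contacts centered at loci on $S$ from left to right. Make each a layer whose pivot is its last locus. Then, while some covered locus on $S$ lies in no chosen contact, make it a pivot and choose one contact containing it. All layers have type (L1), and the chosen contacts contain all $q$ loci.

(b) Take a contact $T$ that meets $S$, and a locus $i\in T$ on $S$ at which $T$ is not centered. By sparsity, the contacts containing $i$ form a layer of type (L1) or (L2). Make it the last layer, and repeat with the remaining contacts that meet $S$.
\end{proof}

\begin{lemma}\label{lem:noflex}
Let $p^*$ be generic and let $\sigma$ be any phase of $I$.
\begin{enumerate}
\item[(a)] Suppose that for every $S$, some family of at least $2|S|$ contacts is layered on $S$. Then $F_\sigma^0$ has no nonzero flex at $v^*$.
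\item[(b)] Suppose that every telomere is covered and that for every nonempty $S$, some family of at least $2|S|+1$ contacts is layered on $S$. Then the same holds after deleting any one component $\|w_b\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $u$ is a nonzero flex, with $U,s,\varepsilon$ as above. We construct a map that must have a nonzero stress, and then show that it has none.

\smallskip\noindent\emph{Step 1: choosing contacts.}
Let $S$ be the set of chromosomes contained in $U$, so $|S|=s-\varepsilon$. If $S$ is nonempty, choose a family $J$ layered on $S$ with $|J|\geq2|S|+\varepsilon$. If $S$ is empty, then $s=\varepsilon=1$. In that case let $J$ be one contact through the telomere in $U$, with this telomere as pivot. In both cases $J$ is layered on $U$ and
\begin{equation}\label{eq:enough}
|J|+\varepsilon\geq2s .
\end{equation}
The neighbors of every pivot of type (L2) lie in $U$.

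Call a locked bond \emph{special} if both of its loci are covered and at least one is a pivot. Such a pivot has type (L1). For each special bond, discard from $J$ the layer of its pivot, taking the later layer if both loci are pivots. Special bonds are disjoint, so this discards exactly one contact for each of them.

\smallskip\noindent\emph{Step 2: a nonzero stress.}
Set $v_i=0$ for $i\notin U$, and let $G$ have the following components:
\begin{itemize}
\item $\|v_i\|^2$ for $i\in U$;
\item the three coordinates of $w_j$ for each special bond;
\item $\|w_j\|^2$ and $e_j\cdot w_j$ for every other inner bond;
\item $e_b\cdot w_b$ if $\varepsilon=1$;
\item $\ell_T$ for each contact of $J$ that was not discarded.
\end{itemize}
By \eqref{eq:enough} there are $3|U|-2s+\varepsilon+|J|\geq3|U|$ components. Since $u$ is a flex of $G$, the Jacobian has rank less than $3|U|$. Hence $G$ has a nonzero stress at $v^*$.

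Let $\omega_T$ be its coefficient on $\ell_T$, with $\omega_T=0$ for all other contacts. Let $g_j$ be the gradient with respect to $w_j$ of the stress-weighted sum of the components that belong to bond $j$. By Lemma~\ref{lem:flex}(c), $g_j\in\R e_j$ unless $j$ is locked, and $g_j\in\R e_j+\R w_j^*$ unless $j$ is special. Moreover, $g_j=0$ only if all stress coefficients of bond $j$ vanish. Since all $\mu_i$ are zero, the stress condition reads
\begin{equation}\label{eq:balance}
\sum_{T\ni i}\omega_Td_{T,i}=g_i-g_{i-1}\qquad(i\in U).
\end{equation}
At an uncovered locus $i\in U$, neither bond is special and at most one is locked. So $g_i=g_{i-1}$ is a relation among $e_{i-1}$, $e_i$ and at most one $w_j^*$. These vectors are independent, and therefore
\begin{equation}\label{eq:free}
g_j=0\quad\text{whenever bond $j$ contains an uncovered locus of $U$}.
\end{equation}

\smallskip\noindent\emph{Step 3: all $\omega_T$ vanish.}
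By genericity, up to three rational linear combinations of $c_1,\dots,c_n$ are independent in $\R^3$ whenever their coefficient vectors are independent. Suppose that $J_t$ is the last layer with a nonzero $\omega_T$, and let $i$ be its pivot. Only members of $J_t$ contribute to \eqref{eq:balance} at $i$.

First let $J_t$ have type (L2). The right side of \eqref{eq:balance} is zero by \eqref{eq:free}. Outside position $i$, the coefficient vector of $d_{T,i}$ is a nonzero multiple of the indicator vector of $T\setminus\{i\}$. Two or three pairwise incomparable sets have independent indicator vectors. Indeed, a relation would express one of them as a positive combination of others, and its set would then contain theirs. So the $d_{T,i}$ are independent, a contradiction.

Now let $J_t=\{T\}$ have type (L1). Either $T=\{i\}$, or $T$ contains a locus other than $i$ and its neighbors, because $T$ is neither a bond nor centered at $i$. In both cases $d_{T,i},e_{i-1},e_i$ have independent coefficient vectors. If no bond at $i$ is special, then a locked bond at $i$ has an uncovered locus and \eqref{eq:free} applies to it. Thus \eqref{eq:balance} gives $\omega_Td_{T,i}\in\R e_{i-1}+\R e_i$, a contradiction.

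It remains to treat a special bond at $i$, which by symmetry joins $i$ and $i+1$. Since $T$ was not discarded, $i+1$ is the pivot of a later layer. So $i+1$ lies in no member of $J_1,\dots,J_t$. The bonds $i-1$ and $i+1$ are not locked. Adding \eqref{eq:balance} at $i$ and at $i+1$ gives
\[
\omega_Td_{T,i}=g_{i+1}-g_{i-1}\in\R e_{i-1}+\R e_{i+1}.
\]
Only $e_{i+1}$ among these vectors involves $c_{i+1}$, and $d_{T,i},e_{i-1}$ have independent coefficient vectors. So the three vectors are independent, again a contradiction.

Hence all $\omega_T$ vanish, and \eqref{eq:balance} says that $g_i=g_{i-1}$ for all $i\in U$. Starting from a telomere of each piece, we find that all $g_j$ vanish, including $g_b$ if $\varepsilon=1$. The stress is therefore zero, contrary to Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The necessity statements in (b) follow from Theorem~\ref{thm:nec}. Let $\sigma$ be the phase that attains the minima at $p^*$.

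Under either hypothesis for uniqueness, Lemma~\ref{lem:layers} gives a family of more than $2|S|$ contacts layered on each nonempty $S$. Lemmas~\ref{lem:noflex}(b) and~\ref{lem:reflect} give $K(F_\sigma^0,v^*)=0$. Then $K(F_\sigma,v^*)=0$ by Lemma~\ref{lem:limit}, and Theorem~\ref{thm:rank} gives uniqueness.

Under either hypothesis for finiteness, Lemmas~\ref{lem:layers}, \ref{lem:noflex}(a) and~\ref{lem:limit} show that $F_\sigma$ has no nonzero flex at $v^*$. Let $\Phi_\sigma$ be as in the proof of Theorem~\ref{thm:rank}. By the Jacobian criterion, $\Q(\Phi_\sigma(p^*))$ has transcendence degree $6n$. So any $p$ with $\Phi_\tau(p)=\Phi_\sigma(p^*)$ is generic, and the same criterion shows that $d\Phi_\tau$ is injective at $p$. For each $\tau$, these points therefore form a discrete compact set. There are finitely many phases $\tau$, so \eqref{eq:system} has finitely many solutions.
\end{proof}

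\subsection{Optimality}

\begin{corollary}\label{cor:min}
Let $p^*$ be generic and let each of the $m$ chromosomes have at least nine loci. The least number of triples for which \eqref{eq:system} has a unique solution is $2m+1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:nec} gives the lower bound. For the upper bound we choose pairwise disjoint triples. Take one inside each chromosome through both of its telomeres. Take further triples $T_0,\dots,T_m$, where $T_0$ lies on the first chromosome, $T_m$ lies on the last, and for $0<a<m$ the triple $T_a$ has two loci on chromosome $a$ and one on chromosome $a+1$. A nonempty $S$ meets $|S|$ triples of the first kind and at least $|S|+1$ of the second. So Theorem~\ref{thm:main}(b) applies.
\end{proof}

The next example shows that Theorem~\ref{thm:main}(b) fails if the definition of sparsity allows four contacts at a locus.

\begin{example}\label{ex:octa}
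Take twelve long chromosomes and one interior locus on each. Arrange these loci as the vertices of two octahedra, and take the sixteen faces as contacts. Partition the telomeres into eight triples, one of which meets both groups of six chromosomes. Add one triple on new loci. All choices can be made so that no two covered loci are neighbors.

Each chromosome has at least six incidences with triples, so $3N(S)\geq6|S|$. For a nonempty proper $S$ the inequality is strict, because some triple meets both $S$ and its complement. There are $25$ triples in all, so \eqref{eq:count} holds.

On a nonempty open set of configurations, the minima for all sixteen faces are attained at the $x$-beads. There $f_T$ is one third of the sum of the three squared side lengths. Color the faces of each octahedron alternately. The two color classes then have the same sum of the $f_T$. So the Jacobian in $v$ has rank at most $(3n-24)+25-2<3n$. By the constant rank theorem, every generic $p^*$ in this open set has infinitely many solutions.
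\end{example}

\section{Distance constraints to the center of the nucleus}\label{sec:center}

Belyaeva et al.\ conjectured that distances to the center of the nucleus can take the place of higher-order contacts~\cite[Section~7]{BKSU}. Theorem~\ref{thm:main} determines exactly which of these distances are needed.

\begin{corollary}\label{cor:center}
Let $p^*$ be generic, with the center of the nucleus at the origin. For each locus in a set $A$, suppose that the distances from its two beads to the center are given as an unordered pair. These data and the first two lines of \eqref{eq:system} determine $p^*$ if and only if $A$ contains at least three loci of every chromosome, including both telomeres. For $m\geq2$, the same holds when the position of the center is also unknown.
\end{corollary}

\begin{proof}
Since $\|x_i\|^2+\|y_i\|^2$ is given, the unordered pair at $i$ is equivalent to the value of $f_{\{i\}}$. The singletons $\{i\}$ with $i\in A$ form a sparse family. For this family, \eqref{eq:count} says that $A$ has at least three loci on every chromosome. So Theorem~\ref{thm:main}(b) gives the first claim.

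Now let $m\geq2$, let $A$ satisfy the condition, and let a configuration with center $o$ fit the data. We have $\|x_i-o\|^2+\|y_i-o\|^2=2\|c_i-o\|^2+2\|v_i\|^2$, so $\|c_i^*-o\|=\|c_i^*\|$ for $i\in A$. Four of these points are affinely independent, and hence $o=0$.
\end{proof}

\section{Identifiability from zero-distance contacts of order two}\label{sec:exact}

We return to the setting of~\cite[Theorem~4.1]{BKSU}, where the beads of each contact coincide. For a phase $\sigma$ of $I$, let $P_\sigma$ be the linear space of configurations with $f_T^{\sigma_T}=0$ for all $T\in I$. The proof in~\cite{BKSU} uses triples to confine each telomere to finitely many positions. A pair confines it only to a curve, but this turns out to be enough.

\begin{theorem}\label{thm:exact}
Let $I$ consist of pairwise disjoint contacts of order at least two that cover all telomeres. Suppose that no contact contains two loci $i,h$ of one chromosome with $0<|i-h|\leq3$. If $p^*$ is generic in some $P_\sigma$, then \eqref{eq:system} has a unique solution.
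\end{theorem}

\begin{proof}
Choose a locus $i_T$ in each contact $T$. For $i\in T$, write $\sigma_i=\sigma_{T,i}$ and put $\hat c_i=c_{i_T}$ and $\delta_i(v)=\sigma_{i_T}v_{i_T}-\sigma_iv_i$. For uncovered $i$, put $\hat c_i=c_i$ and $\delta_i=0$. The space $P_\sigma$ is given by $c_i=\hat c_i+\delta_i(v)$, so the distinct $\hat c_i$ and all $v_i$ are free coordinates on it.

Fix $\hat c=\hat c^*$, and put $\Bbbk=\Q(\hat c^*)$ and $\hat e_j=\hat c_{j+1}-\hat c_j$. On $P_\sigma$, the remaining equations of \eqref{eq:system} prescribe the map $F$ that consists of
\[
\|v_i\|^2,\qquad\|w_j\|^2,\qquad(\hat e_j+\delta_{j+1}(v)-\delta_j(v))\cdot w_j
\]
and the coordinates of the nonzero $\delta_i$. In $F^0$ the third expression becomes $\hat e_j\cdot w_j$. Any four consecutive loci of a chromosome have distinct $\hat c_i$, so $F^0$ is a linearized map.

We verify the hypothesis of Lemma~\ref{lem:reflect}. Suppose that $u$ is a nonzero flex after deleting $\|w_b\|^2$, with $U,s,\varepsilon$ as before. If $i$ and $i'$ are distinct loci of one contact, then $u_i=\pm u_{i'}$. So each contact lies in $U$ or is disjoint from it, and $u_i$ is a multiple of $v_i^*\times v_{i'}^*$.

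We claim that all covered loci of a piece in $U$ lie in one contact. Otherwise the piece has covered loci $i<h$ in different contacts with no covered locus between them. Scale $u$ so that $u_i$ has coordinates in $\Q(v^*)$. By Lemma~\ref{lem:flex}(a), $u_{h-1}$ has coordinates in $L=\Q(v^*,\hat c_i,\dots,\hat c_{h-1})$. Write $u_h=\lambda\,v_h^*\times v_{h'}^*$, where $h'$ is another locus in the contact of $h$. Since $h'\neq h-1$, we have $u_h\cdot v_{h-1}^*\neq0$. By \eqref{eq:flex},
\[
u_h\cdot v_{h-1}^*=-u_{h-1}\cdot v_h^*,\qquad \Delta_{h-1}\cdot v_{h-1}^*=u_h\cdot v_{h-1}^* .
\]
Thus $\lambda\in L$, and $\Delta_{h-1}$ is a nonzero vector in $L^3$. The coordinates of $\hat c_h$ are algebraically independent over $L$, which contradicts $\hat e_{h-1}\cdot\Delta_{h-1}=0$. The claim follows, and it implies that every inner bond has an uncovered locus.

Set $v_i=0$ for $i\notin U$. Let $G$ consist of $\|v_i\|^2$ for $i\in U$, of $\|w_j\|^2$ and $\hat e_j\cdot w_j$ for inner bonds, of $\hat e_b\cdot w_b$ if $\varepsilon=1$, and of the coordinates of the nonzero $\delta_i$ with $i\in U$. A contact $T\subseteq U$ supplies $3(|T|-1)\geq\frac32|T|$ of these coordinates. The set $U$ contains at least $\max\{1,2(s-\varepsilon)\}$ telomeres, so the contacts supply at least $\max\{3,3(s-\varepsilon)\}\geq2s-\varepsilon$ components. Hence $G$ has at least $3|U|$ components. As $u$ is a flex, $G$ has a nonzero stress.

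Lemma~\ref{lem:flex}(c) and the argument for \eqref{eq:free} show that this stress vanishes on all $\|v_i\|^2$ and on every bond with an uncovered locus in $U$. What remains is a linear relation among the coordinates of the $\delta_i$ and possibly $\hat e_b\cdot w_b$. The former are independent, so $\hat e_b\cdot w_b$ must occur. Then a locus of $b$ lies in a contact $T\subseteq U$, and its other locus does not lie in $T$. Take $v_h=\sigma_h\hat e_b$ for $h\in T$ and $v_h=0$ otherwise. All $\delta_i$ vanish at this point, but $\hat e_b\cdot w_b=\pm\|\hat e_b\|^2\neq0$, a contradiction.

Lemmas~\ref{lem:reflect} and~\ref{lem:limit} now give $K(F,v^*)=0$. Let $\Phi(p)$ list $c$ and the backbone functions. By Lemma~\ref{lem:stress}, $p^*$ is the only solution in $P_\sigma$, and $\Q(p^*)=\Q(\Phi(p^*))$. Any solution lies in some $P_\tau$, which has the same dimension as $P_\sigma$. Lemma~\ref{lem:phase}(a) gives $\Phi(P_\tau)\subseteq\Phi(P_\sigma)$. For a covered locus $i$, consider a configuration whose only bead off the origin is the bead of $i$ not selected by $\tau$. It lies in $P_\tau$, hence in $P_\sigma$ by Lemma~\ref{lem:phase}(b). So $\sigma$ does not select this bead either. Thus $\tau=\sigma$, and the solution is $p^*$.
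\end{proof}

\section{Discussion}

We have shown that, in the noiseless model of~\cite{BKSU}, unique identifiability does not depend on beads coinciding. For a generic configuration and a sparse family of contacts that covers the telomeres, each set of chromosome pairs needs two contacts per pair for finiteness and one more for uniqueness. For $23$ pairs with at least nine loci each, $47$ suitably placed 3-way distances suffice and $46$ never do.

Several questions remain open. For heavily overlapping families, Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:rank} give sufficient conditions for \eqref{eq:system}, but we have no combinatorial characterization, and Example~\ref{ex:octa} shows that \eqref{eq:count} is not one. Genericity also excludes models in which all neighbor distances are equal. Finally, our results concern identifiability only. We do not know under which of these conditions the semidefinite relaxation of~\cite{BKSU}, or any other efficient method, finds the unique solution.

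\begin{thebibliography}{10}

\bibitem{BKSU}
A.~Belyaeva, K.~Kubjas, L.~J. Sun, and C.~Uhler, \emph{Identifying 3D genome organization in diploid organisms via Euclidean distance geometry}, SIAM Journal on Mathematics of Data Science, 4 (2022). Numbering follows arXiv:2101.05336.

\bibitem{CDHKK}
D.~Cifuentes, J.~Draisma, O.~Henriksson, A.~Korchmaros, and K.~Kubjas, \emph{3D genome reconstruction from partially phased Hi-C data}, Bulletin of Mathematical Biology, 86 (2024), article~33.

\bibitem{Connelly}
R.~Connelly, \emph{Generic global rigidity}, Discrete \& Computational Geometry, 33 (2005), pp.~549--563.

\bibitem{CMNT}
J.~Cruickshank, F.~Mohammadi, A.~Nixon, and S.~Tanigawa, \emph{Identifiability of points and rigidity of hypergraphs under algebraic constraints}, arXiv:2305.18990 (2023).

\bibitem{DGKMN}
S.~Dewar, G.~Grasegger, K.~Kubjas, F.~Mohammadi, and A.~Nixon, \emph{Single-cell 3D genome reconstruction in the haploid setting using rigidity theory}, arXiv:2407.10700 (2024).

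\bibitem{GHT}
S.~J. Gortler, A.~D. Healy, and D.~P. Thurston, \emph{Characterizing generic global rigidity}, American Journal of Mathematics, 132 (2010), pp.~897--939.

\bibitem{GTT}
S.~J. Gortler, L.~Theran, and D.~P. Thurston, \emph{Generic unlabeled global rigidity}, Forum of Mathematics, Sigma, 7 (2019), e21.

\bibitem{Hendrickson}
B.~Hendrickson, \emph{Conditions for unique graph realizations}, SIAM Journal on Computing, 21 (1992), pp.~65--84.

\bibitem{HiC}
E.~Lieberman-Aiden et al., \emph{Comprehensive mapping of long-range interactions reveals folding principles of the human genome}, Science, 326 (2009), pp.~289--293.

\bibitem{SPRITE}
S.~A. Quinodoz et al., \emph{Higher-order inter-chromosomal hubs shape 3D genome organization in the nucleus}, Cell, 174 (2018), pp.~744--757.

\end{thebibliography}

\end{document}
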